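# THE PRICE OF AGILITY: SHARP FROZEN-POLICY REGRET IN CONTINUING DISCOUNTED MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Q-learners that revise their policy after every transition have action-gap guarantees in continuing discounted MDPs. These guarantees concern the actions taken, and known routes from them to the value of the stored policy require that policy to change slowly. We show that it suffices for the policy to change only at the visited state. If it changes with probability at most $\lambda\le1$ per step, action-gap regret $G$ implies frozen-policy regret $\widetilde O_\gamma(T^{1-\theta}G^\theta)$. The exponent $\theta=\theta(\gamma,\lambda)>0$ is determined by a relative-entropy equation and is optimal for every $\gamma$ and $\lambda$. The proof rests on a sharp inequality for loop-erased Markov chains. We also find the exact conversion constant for $S$ states, and show that the worst-case frozen-policy exponent of optimistic Q-learning is $\max\{1/2,1-\theta\}$. In particular, per-step optimistic Q-learning is guaranteed square-root frozen-policy regret exactly when $\gamma\le4/5$.

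## 1 INTRODUCTION

In episodic reinforcement learning, regret measures the value of the policies that a learner stores. In continuing interaction, the policy can change while its value is being realized. The action-gap criterion used for discounted randomized Q-learning (D-RandQ; Anonymous, 2026) scores the decisions along the trajectory. The frozen-policy criterion of Ji & Li (2023) scores what would happen if learning stopped and the current policy were kept forever.

Per-step policy updates are central to D-RandQ, and its authors leave the two criteria uncompared. Ji & Li relate frozen and realized performance by making policy switches rare, an argument that does not cover such a learner. This raises a question: ***What does an action-gap guarantee say about the stored policy of a learner that may change it at every step?***

### 1.1 MAIN CONTRIBUTIONS

We consider finite MDPs with $S$ states, $A$ actions and effective horizon $H=(1-\gamma)^{-1}$. Nothing is assumed about mixing or gaps.

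- **A sharp conversion.** For every learner that changes its policy only at the visited state, action-gap regret controls frozen-policy regret, with no dependence on $S$ or $A$ (Theorem 1). The exponent is optimal at every discount and update rate (Theorem 2). This gives D-RandQ a sublinear frozen-policy guarantee (Corollary 1).
- **The exact linear constant.** With $S$ states, the two regrets differ asymptotically by at most the factor $H\sum_{k<S}(\gamma H)^k$, and no smaller factor is valid (Theorem 3).
- **The affordable update rate.** Optimistic Q-learning that refreshes its action with probability $\lambda\ge1-\gamma$ has worst-case frozen-policy regret $\widetilde O_\gamma(\sqrt{SAT})$ if and only if $\lambda\le2(1-\gamma)/(1-\sqrt{1-\gamma^2})$. For per-step updates and $\gamma\ge4/5$, our bounds match in $S,A,T$ and $H$ up to logarithms (Theorem 4).

### 1.2 RELATED WORK

Table 1 places these results among the closest continuing analyses.

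| Property | Ji & Li (2023) | Kash et al. (2024) | Dong et al. (2020) | Anonymous (2026) | This work |
|---|---|---|---|---|---|
| Frozen-policy guarantee | ✓ | ✓ | × | × | ✓ |
| Allows abrupt changes at every step | × | × | ✓ | ✓ | ✓ |
| No ergodicity assumption | ✓ | × | ✓ | ✓ | ✓ |

Table 1: Scope of guarantees for continuing discounted MDPs.

**Regret criteria and slow switching.** Dong et al. (2020) and He et al. (2020) evaluate the learner's non-stationary future behavior, and Liu & Su (2020) evaluate its realized rewards. Ji & Li (2023) attain the minimax frozen-policy rate $\widetilde O(\sqrt{H^3SAT})$ after a burn-in. They note the absence of a general conversion between the criteria, and give one whose error grows with the number of switches. Kash et al. (2024) assume slowly changing action probabilities. Our conversion allows linearly many switches. It concerns what frequent updates cost, and we do not propose a new minimax algorithm.

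**Loop erasure and reuse counting.** Loop-erased walks are due to Lawler (1980). Norris et al. (2014) condition on the loop erasure to study hitting times, and we use the same device. The inequality we obtain (Lemma 4) is, to our knowledge, new. Counting mistakes in short windows is standard in PAC analyses (Dong et al., 2020). Lemma 6 uses the learning rates of Jin et al. (2018) and a reuse matrix as in Anonymous (2026). For $\lambda=1$ it is essentially Lemma 1 of Dong et al. Our hard instances are combination locks (Koenig & Simmons, 1993), one of which is traversed by a rotor walk (Priezzhev et al., 1996).

## 2 PROBLEM SETUP

**Discounted MDP.** Rewards lie in $[0,1]$ and $\gamma\in(0,1)$. Let $\mathcal F_t$ be the history before action $a_t$. The learner stores an $\mathcal F_t$-measurable deterministic stationary policy $\pi_t$ and plays $a_t=\pi_t(s_t)$. Given $\mathcal F_t$, the pair $(R_t,s_{t+1})$ follows a fixed kernel determined by $(s_t,a_t)$. The usual value functions $V^\pi,V^*,Q^*$ lie in $[0,H]$.

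**Two regrets.** Put $g_t=V^*(s_t)-Q^*(s_t,a_t)$ and $N_\epsilon(T)=\sum_{t\le T}\mathbf 1\{g_t\ge\epsilon\}$. Define

$$\mathrm{Regret}_\Delta(T)=\sum_{t=1}^Tg_t,\qquad \mathrm{Regret}_{\rm fr}(T)=\sum_{t=1}^T\{V^*(s_t)-V^{\pi_t}(s_t)\}.$$

The second is at least the first. There is no reverse bound in general, since a learner may store an optimal action at the current state and bad actions everywhere else.

**Locality and agility.** A learner is *local* if $\pi_{t+1}(s)=\pi_t(s)$ for all $s\ne s_t$. For $\lambda\in(0,1]$, it is *$\lambda$-agile* if it is local and

$$\mathbb P(\pi_{t+1}\ne\pi_t\mid\mathcal F_t,R_t,s_{t+1})\le\lambda\quad\text{for every }t.$$

Every local learner is $1$-agile. D-RandQ is local, because it changes only the visited entry of its policy table and breaks ties in a fixed order.

**The exponent.** Let $\mu=(1-\gamma)/\lambda$. Set $\theta(\gamma,\lambda)=1$ if $\mu\ge\gamma$. Otherwise, let $\theta=\theta(\gamma,\lambda)$ be the unique solution in $(\mu,1)$ of

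$$\mathrm{kl}(\theta,\mu):=\theta\log\frac\theta\mu+(1-\theta)\log\frac{1-\theta}{1-\mu}=\log\frac1\gamma. \tag{1}$$

Logarithms are natural, $T\ge2$, and $C$ denotes a universal constant. Subscripts indicate other dependences.

## 3 OPTIMISTIC Q-LEARNING WITH A REFRESH RATE

Theorems 1–3 concern arbitrary local learners. Our main application is the running-minimum algorithm of Dong et al. (2020), tuned for horizon $T$ and given a refresh probability $\lambda\in[1-\gamma,1]$.

**Parameters.** Set

$$L=\lceil H\rceil,\qquad \ell=\log(2SAT),\qquad \alpha_n=\frac{L+1}{L+n},\qquad b_n=H\sqrt{2L\ell/n}.$$

> **Algorithm 1.** Initialize $Q=\bar Q=H$, all counts to zero, and $\pi$ greedy for $\bar Q$. Throughout, $V(s)=\max_a\bar Q(s,a)$. For $t=1,\dots,T$:
>
> 1. Play $a_t=\pi(s_t)$ and observe $R_t,s_{t+1}$. Increase the count of $x=(s_t,a_t)$ to $n$.
> 2. Set $Q(x)\leftarrow(1-\alpha_n)Q(x)+\alpha_n\{R_t+\gamma V(s_{t+1})+b_n\}$.
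> 3. Set $\bar Q(x)\leftarrow\min\{\bar Q(x),Q(x)\}$.
> 4. Independently with probability $\lambda$, reset $\pi(s_t)$ to a maximizer of $\bar Q(s_t,\cdot)$.

**Tie-breaking.** Ties may be resolved by any history-dependent rule, and "worst case" ranges over MDPs and such rules. The *least-tried rule* selects a maximizer of smallest count, and then of smallest index. The algorithm is $\lambda$-agile under every rule, and $\lambda=1$ is the usual per-step method.

## 4 MAIN RESULTS

We first state the conversion and its converse, and then specialize them.

**Theorem 1 (From action gaps to frozen policies).** *For every MDP, every $\lambda$-agile learner and every integer $m\ge1$,*

$$\mathbb E\,\mathrm{Regret}_{\rm fr}(T)\le2HT\int_0^1\min\Big\{1,\frac{2m\,\mathbb EN_\epsilon(T)}T\Big\}^{\theta}d\epsilon+4HT\gamma^m+2mH. \tag{2}$$

*In particular, if $\mathbb E\,\mathrm{Regret}_\Delta(T)\le G$ for some $G\in[1,T]$, then*

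$$\mathbb E\,\mathrm{Regret}_{\rm fr}(T)\le14HT\Big(\frac{HG}T\log\frac{eT}G\Big)^{\theta}. \tag{3}$$

**Theorem 2 (Optimality of the exponent).** *Fix $\gamma,\lambda$ with $\theta<1$. For every $T$ and $G\in[1,T]$, there are a two-action MDP with $O_{\gamma,\lambda}(\log^2T)$ states and a $\lambda$-agile learner such that*

$$\mathbb E\,\mathrm{Regret}_\Delta(T)\le G,\qquad \mathbb E\,\mathrm{Regret}_{\rm fr}(T)\ge c_{\gamma,\lambda}\frac{T^{1-\theta}G^\theta}{\log^3T}.$$

*Proof.* Both theorems are proved in Appendix B. □

**Remark.** For per-step updates, $\theta=1$ exactly when $\gamma\le1/2$. Above that value, (1) becomes $\theta(1-\theta)^{(1-\theta)/\theta}=(1-\gamma)/\gamma$, so $\theta\sim e(1-\gamma)$ as $\gamma\to1$. At a fixed discount, sublinearity always transfers, although the rate can deteriorate greatly.

**Theorem 3 (Linear conversions).** *Let $K_S=H\sum_{k=0}^{S-1}(\gamma H)^k$.*

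*(a) Every local learner satisfies*

$$\mathbb E\,\mathrm{Regret}_{\rm fr}(T)\le K_S\,\mathbb E\,\mathrm{Regret}_\Delta(T)+(S-1)H.$$

*For every $\gamma$ and $S\ge2$, no smaller factor is valid, even with an MDP-dependent $o(T)$ remainder.*

*(b) If $\lambda<(1-\gamma)/\gamma$, every $\lambda$-agile learner satisfies*

$$\mathbb E\,\mathrm{Regret}_{\rm fr}(T)\le\frac{\mathbb E\,\mathrm{Regret}_\Delta(T)+\gamma H}{1-\gamma-\gamma\lambda}.$$

**Corollary 1 (D-RandQ under the frozen-policy criterion).** *Run D-RandQ with its certified parameters and $\delta=1/T$. If $SA\le\sqrt T$ and $T\ge T_0(\gamma)$, then*

$$\mathbb E\,\mathrm{Regret}_{\rm fr}(T)\le C_\gamma T\min\Big\{\frac{K_S}{\sqrt{\log T}},\ \Big(\frac{\log\log T}{\sqrt{\log T}}\Big)^{\theta(\gamma,1)}\Big\}.$$

**Theorem 4 (Frozen-policy regret of optimistic Q-learning).** *Run Algorithm 1 and put $\bar\theta=\min\{\theta,1/2\}$.*

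*(a) For every MDP and tie-breaking rule,*

$$\mathbb E\,\mathrm{Regret}_{\rm fr}(T)\le C\ell HT\,(H^6\ell^3SA/T)^{\bar\theta}.$$

*(b) If $\theta<1$, some two-action MDP with $O_{\gamma,\lambda}(\log^2T)$ states and some tie-breaking rule give $\mathbb E\,\mathrm{Regret}_{\rm fr}(T)\ge c_{\gamma,\lambda}T^{1-\theta}/\log^3T$.*

*(c) Let $\lambda=1$ and $\gamma>1/2$, and use the least-tried rule. If $A$ is even, $S\ge2\lceil\log T\rceil$ and $T\ge SA$, some MDP with $S$ states and $A$ actions gives*

$$\mathbb E\,\mathrm{Regret}_{\rm fr}(T)\ge\frac{1-\theta}{256}\,HT\,(SA/T)^\theta.$$

*Consequently, the worst-case regret is $\widetilde O_\gamma(\sqrt{SAT})$ if and only if*

$$\lambda\le\lambda_\gamma:=\frac{2(1-\gamma)}{1-\sqrt{1-\gamma^2}}. \tag{4}$$

*For $\lambda=1$, this condition is $\gamma\le4/5$.*

*Proof.* Theorems 3 and 4 and Corollary 1 are proved in Appendix B. □

**Remark.** When $\lambda=1$, the factor $H^{6\bar\theta}$ is bounded by a universal constant (Lemma 1). For $\gamma\ge4/5$, parts (a) and (c) therefore agree up to $C\ell^{5/2}$. The lower bounds (b) and (c) use ties at the ceiling $H$. We do not claim them for fixed-order tie-breaking or for D-RandQ.

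### 4.1 OVERVIEW OF THE APPROACH

Freeze the policy at time $t$. A local learner follows it until the trajectory revisits a state, and each revisit offers a chance of at most $\lambda$ to deviate. The learner can therefore avoid a stored mistake only when the paths leading to it contain loops.

Loops also take time, so they reduce the discounted cost of that mistake. After conditioning on the loop erasure, both effects factor over the states of a self-avoiding path. Concavity shows that a self-loop is the worst case at each state, and optimizing its probability gives (1). The lower bounds chain these extremal self-loops together.

## 5 NUMERICAL ILLUSTRATION

Table 2 evaluates the formulas above. No simulations were run.

| $\gamma$ | $\theta(\gamma,1)$ | Exponent of $T$ for per-step Algorithm 1 | $\min\{1,\lambda_\gamma\}$ |
|---|---|---|---|
| 0.5 | 1 | 0.5 | 1 |
| 0.8 | 0.5 | 0.5 | 1 |
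| 0.9 | 0.262 | 0.738 | 0.355 |
| 0.99 | 0.027 | 0.973 | 0.023 |

Table 2: Worst-case exponents and the largest refresh rate that preserves square-root regret.

At $\gamma=0.99$, the discount used in the D-RandQ experiments, refreshing on 2% of steps lowers the worst-case exponent of Algorithm 1 from $0.973$ to $1/2$.

## 6 CONCLUSION

Locality alone makes action-gap regret informative about the stored policy. The loss in the conversion is governed by $\theta(\gamma,\lambda)$ in large state spaces and by $K_S$ in fixed ones. A constant refresh rate suffices for square-root frozen-policy regret. The exact frozen-policy rates of D-RandQ and of fixed-order tie-breaking remain open.

## A NOTATION AND PROPERTIES OF THE EXPONENT

For a policy $\pi$, let $(X_n)$ be its Markov chain and $P^\pi$ its kernel. Put $u^\pi=V^*-V^\pi$ and $g^\pi(s)=V^*(s)-Q^*(s,\pi(s))$. The Bellman equations give

$$u^\pi=g^\pi+\gamma P^\pi u^\pi=\sum_{n\ge0}(\gamma P^\pi)^ng^\pi. \tag{5}$$

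For a path $\omega=(x_0,\dots,x_n)$, let $\rho(\omega)=n+1-|\{x_0,\dots,x_n\}|$ count its repeats. We use $0^0=1$. Finally, $q(p)=\gamma p/(1-\gamma+\gamma p)$ is the expected discount accumulated up to the first success of Bernoulli($p$) trials.

**Lemma 1 (The exponent).** *Let $\lambda\in[1-\gamma,1]$.*

*(i) We have $(1-\lambda)^\theta\le\gamma$, and $\gamma y^\theta\le1+\mu(y-1)$ for all $y\ge1$.*

*(ii) If $\theta<1$, there are $y_*>1$ and $p_*\in(0,1)$ with*

$$\frac{p_*}{p_*+\lambda(1-p_*)}=\frac1{y_*},\qquad q(p_*)=y_*^{-\theta}.$$

*(iii) We have $\theta\ge1/2$ if and only if $\lambda\le\lambda_\gamma$.*

*(iv) If $\lambda=1$ and $\gamma>1/2$, then $q(p_*)=p_*^\theta=1-\theta$, $p_*\le1/e$ and $H^\theta\le e^2$.*

*Proof.* (i) Since $\mu\le\theta\le1$, we have $(1-\lambda)^\theta\le(1-\lambda)^\mu\le1-\mu\lambda=\gamma$. The second claim is immediate when $\mu\ge\gamma$. Otherwise, the weighted arithmetic–geometric mean inequality gives

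$$\mu y+1-\mu\ge\Big(\frac{\mu y}\theta\Big)^\theta\Big(\frac{1-\mu}{1-\theta}\Big)^{1-\theta}=e^{-\mathrm{kl}(\theta,\mu)}y^\theta=\gamma y^\theta.$$

(ii) Equality holds at $y_*=\theta(1-\mu)/(\mu(1-\theta))>1$. Take $p_*=\lambda/(y_*-1+\lambda)$ and note that $q(p_*)=\gamma/(1+\mu(y_*-1))$.

(iii) Let $\mu_0=(1-\sqrt{1-\gamma^2})/2$, which is less than $\min\{\gamma,1/2\}$. If $\mu\ge\min\{\gamma,1/2\}$, then $\theta\ge1/2$. Otherwise, $\theta\ge1/2$ means $\mathrm{kl}(1/2,\mu)\le\log(1/\gamma)$, that is, $2\sqrt{\mu(1-\mu)}\ge\gamma$. In all cases the condition is $\mu\ge\mu_0$, which is (4).

(iv) Here $p_*=1/y_*$ and $1+\mu(y_*-1)=\gamma/(1-\theta)$. Hence $p_*^\theta=q(p_*)=1-\theta\le e^{-\theta}$. Also,

$$\theta=\frac{1-\gamma}\gamma(1-\theta)^{1-1/\theta}\le\frac{2e}H,$$

so $\theta\log H\le2$. □

## B PROOFS OF THE MAIN RESULTS

**Proof roadmap.** Lemma 2 reduces policy loss to discounted hitting probabilities. Lemmas 3 and 4 compare those probabilities with the learner's future mistakes, giving Theorem 1. Lemma 5 replaces Lemma 4 in the linear conversion. Lemma 6 supplies the mistake counts for Algorithm 1, and Lemmas 7 and 8 supply the hard instances.

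*Proof of Theorem 1.* If $\lambda<1-\gamma$, increase it to $1-\gamma$. This preserves agility and leaves $\theta=1$.

For $t\le T-2m+1$, put

$$p_t(\epsilon)=\mathbb P\Big(\max_{0\le i<2m}g_{t+i}\ge\epsilon\,\Big|\,\mathcal F_t\Big).$$

Condition on $\mathcal F_t$, run the chain of $\pi_t$ from $s_t$, and let $\tau_\epsilon$ be its hitting time of $\{g^{\pi_t}\ge\epsilon\}$. Distinct paths ending at their first visit to this set define disjoint events. Summing Lemma 3 over those of length less than $2m$ gives

$$\mathbb E_{s_t}\big[(1-\lambda)^{\rho(X_0,\dots,X_{\tau_\epsilon})};\ \tau_\epsilon<2m\big]\le p_t(\epsilon).$$

Lemmas 2 and 4 now yield

$$u^{\pi_t}(s_t)\le2H\int_0^1p_t(\epsilon)^\theta\,d\epsilon+4H\gamma^m.$$

Each time belongs to at most $2m$ windows, so $\sum_t\mathbb Ep_t(\epsilon)\le\min\{T,2m\,\mathbb EN_\epsilon(T)\}$. Apply Jensen's inequality over $t$ and the history, and charge $H$ for each of the at most $2m$ remaining times. This proves (2).

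The bound (3) is trivial for $G=T$. Otherwise, take $m=\lceil H\log(T/G)\rceil$, so that $\gamma^m\le G/T$ and $m\le H\log(eT/G)$. Put $x=2mG/T$. Since $\int_0^1N_\epsilon(T)\,d\epsilon\le\mathrm{Regret}_\Delta(T)$, Jensen's inequality bounds the integral in (2) by $x^\theta$. If $x\le1$, the right side of (2) is therefore at most $7HTx^\theta$. If $x>1$, the deterministic bound $HT$ is smaller still. This proves (3). □

*Proof of Theorem 2.* Apply Lemma 7 with the least $k$ for which $y_*^{-k}\le\lambda G/(4T)$. Then $1\le k=O_{\gamma,\lambda}(\log T)$, and the expected action-gap regret is at most $G/4+1/T\le G$. Moreover, $D=O_{\gamma,\lambda}(\log^3T)$ and $y_*^{-k}\ge\lambda G/(4y_*T)$. Substitution in (8) gives the lower bound. □

*Proof of Theorem 3.* (a) Apply Lemma 5 to (5), and then apply Lemma 3 to paths with no repeats. For $t\le T-S+1$, this gives

$$u^{\pi_t}(s_t)\le H\sum_{k=0}^{S-1}(\gamma H)^k\,\mathbb E[g_{t+k}\mid\mathcal F_t].$$

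Summing and charging $H$ for each remaining time proves the bound.

For sharpness, use the round-robin learner of Lemma 8 with $k=S-1$, one terminal and two actions. Its excursions are independent, identically distributed and of bounded length. Each has expected action-gap regret $p^k$. Number the terminal $k$. An excursion reaches state $j$ with probability $p^j$, and the frozen loss on first arrival is $Hq(p)^{k-j}$. By the renewal–reward theorem, both expected regrets grow linearly, with limiting ratio at least

$$H\sum_{i=0}^k(q(p)/p)^i.$$

This tends to $K_S$ as $p\downarrow0$.

(b) Suppose $\pi$ and $\pi'$ differ only at $s$. Their chains agree until the hitting time $\tau_s$, so

$$u^\pi(s')-u^{\pi'}(s')=\mathbb E_{s'}[\gamma^{\tau_s}]\{u^\pi(s)-u^{\pi'}(s)\}\le u^\pi(s).$$

With $f_t=u^{\pi_t}(s_t)$, it follows that $u^{\pi_t}(s_{t+1})\le f_{t+1}+f_t\mathbf 1\{\pi_{t+1}\ne\pi_t\}$. By (5),

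$$f_t\le g_t+\gamma\,\mathbb E[f_{t+1}\mid\mathcal F_t]+\gamma\lambda f_t.$$

Take expectations, sum, and use $f_{T+1}\le H$. □

*Proof of Corollary 1.* For $T\ge T_0(\gamma)$, Theorem 1 of Anonymous (2026) gives, with probability at least $1-\delta$,

$$\mathrm{Regret}_\Delta(T)\le CH^2\big[T/\sqrt{L'+1}+L'(\ell'^2\sqrt{SAT}+SA\ell'^3)\big],$$

where $L'=\Theta_\gamma(\log T)$ and $\ell'=\log(128SAT/\delta)$. Under our assumptions, the expectation is at most $C_\gamma T/\sqrt{\log T}$. Apply Theorem 3(a) and (3). No other result here uses the cited theorem. □

*Proof of Theorem 4.* (a) Take $m=\lceil H\log T\rceil$ in (2), and put $x=CH^6\ell^3SA/T$. For large enough $C$, Lemma 6 gives $2m\,\mathbb EN_\epsilon(T)/T\le x/\epsilon^2$, and also $x\ge2m/T$. The claim is trivial if $x\ge1$. Otherwise,

$$\int_0^1\min\{1,x/\epsilon^2\}^\theta d\epsilon\le\sqrt x+x^{\bar\theta}\int_{\sqrt x}^1\frac{d\epsilon}\epsilon\le x^{\bar\theta}(1+\log T).$$

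The other terms of (2) total at most $4H+2mH\le3HTx^{\bar\theta}$.

(b) Use the instance from the proof of Theorem 2 with $G=1$. Until its zero-reward action is played, every update target is at least $H$, so $\bar Q\equiv H$. A tie-breaking rule can therefore reproduce the learner of Lemma 7 until then, using the refresh coins for its attempts. With probability at least $1/2-Ty_*^{-k}\ge1/4$, that action is not played by time $T$ and (8) holds. The estimates from Theorem 2 finish the proof.

(c) Put $p=p_*$, and let $k$ be the least integer with $p^k\le SA/(4T)$. Since $p\le1/e$ and $4\le SA\le T$, we have $1\le k\le\lceil\log T\rceil\le S/2$. Use Lemma 8 with $M=S-k\ge S/2$ terminals, and let $J=\lceil(1-p)T/8\rceil$.

The first $J-1$ excursions have expected total length at most $T/4$. Their expected number of terminal arrivals is at most $Tp^k/8\le MA/16$. By Markov's inequality, with probability at least $1/2$ they take fewer than $T$ steps and contain fewer than $MA/4$ arrivals.

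On this event, $J$ excursions start by time $T$. At each start, at least half the terminals have had fewer than $A/2$ arrivals, so they store a zero-reward self-loop. The frozen loss is then at least $Hq(p)^k/2$, and hence

$$\mathbb E\,\mathrm{Regret}_{\rm fr}(T)\ge\frac{(1-p)HT}{32}\,p^{k\theta}\ge\frac{HT}{64}\,p^\theta\Big(\frac{SA}{4T}\Big)^\theta.$$

Now use $p^\theta=1-\theta$ and $4^\theta\le4$.

The threshold (4) follows from (a), (b) and Lemma 1(iii). Finally, $\lambda_\gamma\ge1$ is equivalent to $\sqrt{1-\gamma^2}\ge2\gamma-1$, that is, $\gamma\le4/5$. □

## C FROZEN PATHS AND LOOP ERASURE

**Lemma 2 (Loss and hitting times).** *Let $\tau_\epsilon$ be the first $n\ge0$ with $g^\pi(X_n)\ge\epsilon$. Then $u^\pi(s)\le2H\int_0^1\mathbb E_s\gamma^{\tau_\epsilon}\,d\epsilon$.*

*Proof.* Split the series (5) at $\tau_1$. Before that time, $g^\pi(X_n)=\int_0^1\mathbf 1\{g^\pi(X_n)\ge\epsilon\}\,d\epsilon$. The discounted sum of these indicators is at most $H\gamma^{\tau_\epsilon}$. By the strong Markov property and $u^\pi\le H$, the rest of the series contributes at most $H\mathbb E_s\gamma^{\tau_1}$. Finally, $\tau_\epsilon\le\tau_1$ for $\epsilon\le1$. □

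**Lemma 3 (Following a frozen path).** *Consider a $\lambda$-agile learner and a path $\omega=(x_0,\dots,x_n)$ with $x_0=s_t$. Then*

$$\mathbb P\big(s_{t+i}=x_i,\ a_{t+i}=\pi_t(x_i)\text{ for all }i\le n\mid\mathcal F_t\big)\ge(1-\lambda)^{\rho(\omega)}\prod_{i<n}P^{\pi_t}(x_i,x_{i+1}).$$

*Proof.* Let $I$ contain the indices $i$ for which $x_i$ occurs again later in $\omega$. Then $|I|=\rho(\omega)$. Let $E_i$ be the event that $s_{t+j}=x_j$ for all $j\le i$, and that $\pi_{t+j+1}=\pi_{t+j}$ for all $j\in I$ with $j<i$.

Every earlier occurrence of $x_i$ has its index in $I$. On $E_i$, locality therefore gives $a_{t+i}=\pi_t(x_i)$. Conditioning first on the transition, we obtain on $E_i$

$$\mathbb P(E_{i+1}\mid\mathcal F_{t+i})\ge P^{\pi_t}(x_i,x_{i+1})(1-\lambda)^{\mathbf 1\{i\in I\}}.$$

Successive conditioning proves the claim. □

**Lemma 4 (Loop-erasure inequality).** *Let $\lambda\in[1-\gamma,1]$, and let $\tau$ be the hitting time of a set $\mathcal B$ by a finite Markov chain started at $s$. For every integer $m\ge1$,*

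$$\mathbb E_s\gamma^\tau\le\Big(\mathbb E_s\big[(1-\lambda)^{\rho(X_0,\dots,X_\tau)};\ \tau<2m\big]\Big)^\theta+2\gamma^m.$$

*Proof.* On $\{\tau<\infty\}$, define the loop erasure as follows. Set $\eta_0=s$. Let $\eta_{i+1}$ be the state following the last visit to $\eta_i$ before $\tau$, and stop at $\eta_\kappa=X_\tau$. These $\kappa+1$ states are distinct, so $\rho\le\tau-\kappa$.

Fix a value $\eta$ of positive probability. The paths with this erasure correspond bijectively to sequences of $\kappa$ possibly empty loops. The loop with index $i<\kappa$ is based at $\eta_i$, avoids $\mathcal B\cup\{\eta_0,\dots,\eta_{i-1}\}$, and is followed by the step to $\eta_{i+1}$.

Let $f_i(z)$ be the generating function of first returns to $\eta_i$ that avoid this set, and put $D_i=1-f_i$. Following the rest of $\eta$ has positive probability and precludes such a return, so $D_i(1)>0$. Every loop is a sequence of first returns, so the loops have generating function $1/D_i$. The probabilities of the steps of $\eta$ cancel on conditioning, leaving

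$$\mathbb E_s[z^{\tau-\kappa}\mid\eta]=\prod_{i<\kappa}\frac{D_i(1)}{D_i(z)},\qquad 0\le z\le1. \tag{6}$$

Each $D_i$ is concave and nonincreasing, and $\gamma=\mu(1-\lambda)+(1-\mu)$. Put $y_i=D_i(1-\lambda)/D_i(1)\ge1$. Concavity and Lemma 1(i) give

$$\frac{\gamma D_i(1)}{D_i(\gamma)}\le\frac\gamma{\mu y_i+1-\mu}\le y_i^{-\theta}.$$

Multiplying over $i$ and using (6) twice yields

$$\mathbb E_s[\gamma^\tau\mid\eta]\le\big(\mathbb E_s[(1-\lambda)^{\tau-\kappa}\mid\eta]\big)^\theta.$$

Erasures with $\kappa\ge m$ contribute at most $\gamma^m$ to $\mathbb E_s\gamma^\tau$. By Jensen's inequality, the others contribute at most

$$\big(\mathbb E_s[(1-\lambda)^{\tau-\kappa};\ \tau<\infty,\ \kappa<m]\big)^\theta\le\big(\mathbb E_s[(1-\lambda)^\rho;\ \tau<2m]+(1-\lambda)^m\big)^\theta.$$

Conclude with $(a+b)^\theta\le a^\theta+b^\theta$ and $(1-\lambda)^\theta\le\gamma$. □

**Lemma 5 (Self-avoiding expansion).** *For a substochastic kernel $P$ on $S$ states and a function $\varphi\ge0$,*

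$$\sum_{n\ge0}(\gamma P)^n\varphi(s)\le H\sum_{k=0}^{S-1}(\gamma H)^k\,\mathbb E_s[\varphi(X_k);\ X_0,\dots,X_k\text{ distinct}],$$

*where killed paths contribute zero.*

*Proof.* Call the left side $v(s)$. Let $v'$ be the same quantity for the chain killed on entering $s$. Decomposing each path at its last visit to $s$ gives

$$v(s)=\Big(\sum_{n\ge0}\gamma^nP^n(s,s)\Big)\Big(\varphi(s)+\gamma\sum_{s'\ne s}P(s,s')v'(s')\Big).$$

The first factor is at most $H$. Induction on $S$, applied to $v'$, finishes the proof. □

## D SQUARED ACTION GAPS

**Lemma 6 (Squared-gap bound).** *Under any tie-breaking rule, Algorithm 1 satisfies $\mathbb E\sum_{t\le T}g_t^2\le CSAH^5\ell^2$. Hence $\mathbb EN_\epsilon(T)\le CSAH^5\ell^2/\epsilon^2$.*

*Proof.* A subscript $t$ denotes a table before step $t$, and $x_t=(s_t,a_t)$. Put $W_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$. These weights sum to one over $1\le i\le n$. Lemma 4.1 of Jin et al. (2018) gives

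$$\frac1{\sqrt n}\le\sum_{i\le n}\frac{W_n^i}{\sqrt i}\le\frac2{\sqrt n},\qquad\sum_{i\le n}(W_n^i)^2\le\frac{2L}n,\qquad\sum_{n\ge i}W_n^i=1+\frac1L.$$

**Optimism.** Define $\xi_t=R_t+\gamma V^*(s_{t+1})-Q^*(x_t)$ and $e_t=(V_t-V^*)(s_{t+1})$. If $x$ was visited at times $t_1,\dots,t_n$ before $t$, with $n\ge1$, then

$$Q_t(x)-Q^*(x)=\sum_{i\le n}W_n^i(\xi_{t_i}+b_i+\gamma e_{t_i}).$$

Set $\xi_{t_i}=0$ for visits that do not occur by $T$. These are martingale differences with conditional ranges of width at most $H$. Azuma–Hoeffding gives $|\sum_iW_n^i\xi_{t_i}|\le b_n$ except with probability $2e^{-2\ell}$. By a union bound, the event $\mathcal E$ that this holds for all $x$ and $n\le T$ has probability at least $1-1/T$. On $\mathcal E$,

$$0\le Q_t(x)-Q^*(x)-\gamma\sum_{i\le n}W_n^ie_{t_i}\le3b_n. \tag{7}$$

Induction on $t$ gives $\bar Q_t\ge Q^*$ and $e_t\ge0$.

**Staleness.** Let $\nu_t=\bar Q_t(x_t)-\bar Q_{t+1}(x_t)$ and $z_t=V_t(s_t)-\bar Q_t(x_t)$. Both lie in $[0,H]$, and $\sum_t\nu_t\le HSA$.

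The stored action was greedy at its last refresh or at initialization, and all entries of $\bar Q$ are nonincreasing. Thus $z_t$ is at most the sum of the decrements $\nu_i$ made at $s_t$ since then. A given $\nu_i$ is counted at the $j$-th later visit only if $j$ consecutive refresh coins at that state fail. This has conditional probability at most $(1-\lambda)^j$, so $\mathbb E\sum_tz_t\le HSA/\lambda$. Since $1/\lambda\le H$,

$$\|\boldsymbol\nu\|_2^2\le H^2SA,\qquad\mathbb E\|\boldsymbol z\|_2^2\le H^3SA.$$

**Reuse.** Put $d_t=V_t(s_t)-Q^*(x_t)$. On $\mathcal E$, we have $0\le g_t\le d_t$, and $e_t\le d_{t+1}+\nu_t$ for $t<T$.

Suppose $x_t$ has $n$ earlier visits. Set $c_t=3b_n$ if $n\ge1$ and $c_t=H$ otherwise, so that $\|\boldsymbol c\|_2^2\le CSAH^3\ell^2$. Let row $t$ of $\boldsymbol A$ have entry $W_n^i$ in column $t_i$, and zeros elsewhere. Then (7) gives

$$d_t\le z_t+c_t+\gamma\sum_{j<t}A_{tj}(d_{j+1}+\nu_j).$$

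The row sums of $\boldsymbol A$ are at most $1$, and its column sums are at most $1+1/L$. The Schur test gives $\gamma\|\boldsymbol A\|_2\le\gamma\sqrt{1+1/L}\le1-1/(2H)$. Hence, on $\mathcal E$,

$$\|\boldsymbol d\|_2\le2H(\|\boldsymbol z\|_2+\|\boldsymbol c\|_2+\|\boldsymbol\nu\|_2).$$

Square and take expectations. The complement of $\mathcal E$ adds at most $H^2$. □

## E HARD INSTANCES

In both constructions, every reward is one except on designated zero-reward self-loops. Every state has a reward-one action. Thus $V^*\equiv H$, the designated actions have gap one, and all others have gap zero.

**Lemma 7 (Gates and corridors).** *Suppose $\theta<1$. Let $k\ge1$, $n=\lceil3\log T/\lambda\rceil$ and $D=Ckn^2/\lambda^2$. There are a two-action MDP with $(k+1)(n+1)+1$ states and a $\lambda$-agile learner such that*

$$\mathbb E\,\mathrm{Regret}_\Delta(T)\le Ty_*^{-k}/\lambda+1/T$$

*and, with probability at least $1/2$,*

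$$\mathrm{Regret}_{\rm fr}(T)\ge\frac{HT}{4D}\,y_*^{-k\theta}. \tag{8}$$

*With probability at least $1/2-Ty_*^{-k}$, both (8) and $\mathrm{Regret}_\Delta(T)=0$ hold.*

*Proof.* **The MDP.** There are a hub, gates $0,\dots,k$, and a corridor of $n$ states for each gate. The actions are *forward* and *back*.

- At the hub, both actions lead to the first state of a uniformly random corridor. Elsewhere, *back* leads to the hub.
- In a corridor, *forward* leads to the next state, or from the last state to the corridor's gate.
- At gate $j<k$, *forward* leads to gate $j+1$ with probability $p_*$ and otherwise stays. At gate $k$, it is a zero-reward self-loop.

**The learner.** It starts at gate $0$, storing *forward* at the gates and *back* elsewhere. Its *target* is the lowest gate storing *back*, or gate $0$ if there is none. After each transition, it may attempt a change at the state where it just acted. Each attempt succeeds independently with probability $\lambda$. The attempts are as follows.

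1. After *forward* stays at a gate, attempt to store *back*.
2. After playing *back* at a gate or in the target's corridor, attempt to store *forward*.
3. While crossing a corridor that stored only *forward* on entry, attempt to store *back* at each of its states.

Consider a modified process in which the last attempt of a crossing is forced to succeed if all earlier ones failed. Under the natural coupling, the processes agree through time $T$ except with probability $T(1-\lambda)^n\le T^{-2}$. We analyze the modified process.

**Cycles.** A cycle starts at gate $0$, with all gates storing *forward* and every corridor containing a *back*. The learner advances until one gate switches to *back*, and then moves to the hub. This takes at most $(k+1)/\lambda+1$ expected steps.

From the hub, only the target's corridor can be opened. Opening and crossing it requires at most $n/\lambda+1$ expected draws of that corridor. Each such draw requires $k+1$ hub visits on average, and each hub visit costs at most $n+2$ steps. After a crossing, every corridor again contains a *back*.

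At most $1/\lambda$ expected crossings restore the switched gate, and one more crossing, to gate $0$, starts the next cycle. Each cycle therefore has conditional expected length at most $D$. By Markov's inequality, at least $T/(4D)$ cycles start by time $T$ with probability at least $3/4$.

**Regrets.** At each start, the frozen policy reaches gate $k$ and stays there. Its loss is $Hq(p_*)^k=Hy_*^{-k\theta}$, which gives (8).

The learner passes each gate with probability $p_*/(p_*+\lambda(1-p_*))=1/y_*$. A cycle thus reaches gate $k$ with probability $y_*^{-k}$, and then incurs expected action-gap regret $1/\lambda$. At most $T$ cycles start by time $T$. Accounting for the coupling error $T^{-2}\le1/4$ proves all three claims. □

For the second instance, take gates $0,\dots,k-1$, $M$ terminals, an even number $A$ of actions, and $p\in(0,1)$. The start is gate $0$.

- An odd action at a gate advances with probability $p$ and otherwise stays. Advancing from the last gate leads to a uniformly random terminal.
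- An even action at gate $j$ leads to gate $\max\{j-1,0\}$.
- At a terminal, odd actions are zero-reward self-loops and even actions lead to gate $k-1$.

The *round-robin learner* cycles through actions $1,\dots,A$ separately at each state.

**Lemma 8 (Round-robin excursions).** *Run either the round-robin learner, or Algorithm 1 with $\lambda=1$ and the least-tried rule. The trajectory splits into excursions starting at gate $0$ with all gates storing odd actions. Given the past, an excursion makes at least $j$ advances with probability $p^j$ for $j\le k$. Its length is at most $2(k+1)$, with expectation at most $2/(1-p)$. At each start, a terminal with fewer than $A/2$ arrivals stores an odd action. For the round-robin learner, every terminal does.*

*Proof.* For the round-robin learner, each state alternates between odd and even actions. The learner advances until an odd action stays in place, which always happens at a terminal. Every state visited in the excursion now stores an even action. The learner retraces these states, playing an even action at each and so restoring an odd one. An excursion with $i$ advances has length $2(i+1)$. All the claims follow.

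For Algorithm 1, induction shows that $V\equiv H$ and that $\bar Q=H$ on every reward-one action. The least-tried rule is therefore round robin at the gates. At a terminal, $\bar Q$ is the same function of the count for all odd actions. The rule thus completes whole rounds $1,\dots,A$, including the first, until the odd entries have fallen below $H$. After that it plays only even actions, which shortens the stay at that terminal by one step and leaves the gates unaffected. □
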